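# Error Bounds for Correlation Clustering with Dependent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for correlation clustering in planted partition models rely on independent edge weights. Independence fails when the weights come from a pairwise classifier applied to random objects, since one object affects all of its edges. This paper determines the price of this dependence. We assume that the true partition has a margin in expected cost over every rule that labels each object on its own. For a fixed margin, correlation clustering on $n$ vertices then has error rate $O(\ln^2 n/n)$, and it recovers the true partition exactly once all clusters have $C\ln^2 n$ vertices. For small fixed margins, no method improves either order. Dependence thus raises the smallest recoverable cluster size from order $\ln n$ to order $\ln^2 n$. We also determine how this size scales with the margin, up to a logarithm of the margin, and derive a significance test for single clusters.

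## 1. Introduction

The input to a graph clustering algorithm is often computed rather than observed. One collects documents, images or noun phrases, and a classifier scores each pair. The mistakes of such a classifier are systematic, and an unusual object can corrupt a whole row of the weight matrix. Can a search over all partitions be trusted on such data? How large must a cluster be before it can be found? Could another algorithm do with less?

Joachims and Hopcroft (2005) showed that correlation clustering (Bansal et al., 2004) has error rate $O(\ln n/(n\mu^2))$ when the edge weights are independent and their means have the correct sign with margin $\mu$. They singled out independence as the main weakness of their model, and asked whether useful bounds survive without it. Their proof takes a union bound over $e^{n\ln n}$ partitions and pays for it with about $n^2$ independent weights. When the weights are functions of $n$ independent objects, the deviation probabilities can be as large as $e^{-O(n)}$, and this argument gives nothing.

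Later recovery results also draw the errors independently (Mathieu & Schudy, 2010; Makarychev et al., 2015). In that setting the smallest recoverable clusters have size of order $\ln n$ (Chen & Xu, 2016). Yuan and Qu (2021) treat a block model with correlated edges. Clémençon (2011) allows dependence through random objects, but limits the search to partitions from a class of bounded complexity.

The closest techniques come from property testing, which compares the optimum on a sample with the optimum on a population (Goldreich et al., 1998; Alon et al., 2003; Barak et al., 2011). For Max-Cut, the optimal additive error $n^{-1/2}$ was obtained recently (Bender & Krauthgamer, 2026; He, 2026; see also Bei & Wu, 2026). Such additive bounds cannot yield error rates below $n^{-1/2}$, or exact recovery. Container arguments give finer bounds for satisfiability and for sparse subgraphs (Blais & Seth, 2024; Seth, 2025). They concern non-negative costs, and the satisfiability bound is linear in the number of labels. Clustering needs signed costs and up to $n$ labels.

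This paper makes three contributions. First, we prove an inequality that transfers a margin from the population to all labelings of the sample, at a cost of order $\ln^2 n$ per relabeled vertex (Theorem 1). It gives an error bound and exact recovery for correlation clustering (Theorem 2). Second, we show that every clustering method needs the second logarithm (Theorems 3 and 4). Third, we obtain a significance test that remains valid under dependence.

## 2. Correlation Clustering

Let $W$ be a symmetric weight matrix on $n\ge2$ vertices. Directed weights can be averaged without changing the objective. For a partition $S$, let $Y_{ij}(S)$ be $1$ if $i$ and $j$ share a cluster and $0$ otherwise. Up to a term that does not depend on $S$, the cost of $S$ is

$$cost(S)=-\sum_{i\ne j}W_{ij}Y_{ij}(S).$$

Correlation clustering returns a minimizer $\hat S$, with any number of clusters.

Let $S^*$ be the true partition and $Y^*=Y(S^*)$. A pair is *misclustered* if $Y_{ij}(S)\neq Y^*_{ij}$. We write $d(S,S^*)$ for the number of misclustered ordered pairs, and $Err(S,S^*)=d(S,S^*)/(n(n-1))$. If $S(i)$ denotes the cluster of $i$, then

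$$d(S,S^*)=\sum_i|S(i)\,\triangle\, S^*(i)|,\qquad cost(S)-cost(S^*)=\sum_{(i,j)\text{ misclustered}}W_{ij}(2Y^*_{ij}-1).\tag{1}$$

Throughout, $K$ is an absolute constant that may change from line to line, and $\beta\in(0,1)$ is a failure probability.

## 3. Planted Partition Model with Random Objects

**Definition 1 (Random Object Model)** *Each vertex $i$ independently draws an object $x_i$ from a distribution with finite support $X_i$. Fixed functions $z_i:X_i\to\{1,\dots,n\}$ assign classes, and $S^*$ groups the vertices by class. Given the objects, the weights $W_{ij}\in[-1,1]$, $i<j$, are independent. The law of $W_{ij}$ depends on the objects only through $x_i$ and $x_j$. It has mean $M_{ij}(x_i,x_j)$ and satisfies $E(|W_{ij}|\mid x_i,x_j)\le p\le1$.*

The weights may be deterministic functions of the objects. The sizes of the sets $X_i$ enter none of our bounds.

Correct signs of the means $E(W_{ij})$ no longer suffice. Suppose that each object carries an irrelevant fair coin $\xi_i=\pm1$, and that $W_{ij}=\xi_i\xi_j/2+(2Y^*_{ij}-1)/10$. All means have the correct sign, yet correlation clustering sorts the vertices by their coins. We must exclude such rival structure in the population.

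**Definition 2 (Margin)** *A local rule $s$ consists of fixed functions $s_i$ from $X_i$ to labels. It induces the partition $S_s$ that groups the vertices by $s_i(x_i)$. The model has margin $\mu\in(0,p]$ with slack $\eta\ge0$ if every local rule satisfies*

$$E\big[cost(S_s)-cost(S^*)\big]\ \ge\ \mu\,E\,d(S_s,S^*)-\eta\,n(n-1).\tag{2}$$

This is a population version of approximation stability (Balcan & Braverman, 2009). It involves only expectations and rules that are fixed before the data is drawn. Every model satisfies it with some slack. Three settings illustrate the model.

**Independent Edges.** If each $X_i$ is a single point, we recover the model of Joachims and Hopcroft. Their conditions on the means imply (2) with $\eta=0$.

**Pair-Wise Classification.** The objects are drawn from a common population, and $W_{ij}=W(x_i,x_j)$ for a classifier of arbitrary complexity. Zero slack is compatible with many systematic mistakes. In Section 5.1, about half of the between-class pairs receive the wrong sign.

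**Sparse Networks.** Two documents are linked with a probability of order $p$ that depends on their contents. Links receive weight $1$, and absent links receive a negative weight of order $p$.

## 4. Analysing the Error under Dependence

The argument has three steps. We first bound the deviations of a sum of minima of linear functions. We then use this bound to turn any labeling of the sample into a local rule of nearly the same cost. Finally, we apply the margin condition to that rule.

Several ingredients are borrowed. The ghost sample is due to Vapnik and Chervonenkis (1971). Zhang (2002) used multiplicative updates to bound covering numbers, and quadratic offsets appear in Liang et al. (2015). Replacing a structure on a sample by one on the population follows the transference principle of Conlon and Gowers (2016).

### 4.1. Deviations of Minima

Let $\Omega$ be a finite set, $g_0$ a distribution on $\Omega$, and $D\ge1$. Call a distribution $g$ *admissible* if $KL(g\|g_0)\le D$. Write $\langle g,F\rangle$ for the mean of $F$ under $g$, and let $\epsilon_j=2^{-j}$. The first lemma describes $g$ at all scales on a single entropy budget.

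**Lemma 1** *Let $\mathcal F$ be a finite set of functions $\Omega\to[0,1]$. To each admissible $g$ one can assign distributions $g_1,g_2,\dots$ and words $w_1,w_2,\dots$ over an alphabet of $2|\mathcal F|+1$ letters so that:*

1. *$w_j$ determines $g_1,\dots,g_j$, and for each $j$ the possible words $w_j$ form a prefix-free set;*
2. *$|\sqrt{\langle g_j,F\rangle}-\sqrt{\langle g,F\rangle}|\le\epsilon_j/2$ for all $F\in\mathcal F$ and $j\geq1$;*
3. *$\sum_{j\ge1}|w_j|\epsilon_j^2\le22D$.*

**Proof** Round $j$ starts with $g'=g_{j-1}$. Put $\alpha=\epsilon_j/2$. Suppose that some $F$ has $|\sqrt y-\sqrt{y'}|>\alpha$, where $y=\langle g,F\rangle$ and $y'=\langle g',F\rangle$. Let $v=\max\{\sqrt{y'},\alpha\}$, so that $|y-y'|>\alpha v$. Multiply $g'$ by $e^{\theta F}$ and normalize, where $\theta=\pm\alpha/(2v)$ has the sign of $y-y'$. Record $F$ and this sign as one letter.

Since $|\theta|\le1/2$, the update changes $KL(g\|g')$ by

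$$-\theta y+\ln\langle g',e^{\theta F}\rangle\ \le\ -\theta(y-y')+\theta^2y'\ \le\ -\alpha^2/4=-\epsilon_j^2/16.$$

When no such $F$ remains, record a stop letter and set $g_j=g'$. Let $w_j$ be the record up to the $j$-th stop letter. The first two claims follow.

If round $j$ makes $n_j$ updates, then $\sum_j n_j\epsilon_j^2\le16D$. Hence $\sum_j|w_j|\epsilon_j^2=\frac43\sum_j(n_j+1)\epsilon_j^2\le22D$. ∎

Summing a bound over all scales would cost further factors of $\ln n$. The next proof avoids them by letting each function take part in only $O(\ln(2/\delta))$ scales.

**Lemma 2** *For $i\le n$ and $e\in\{0,1\}$, let $\mathcal G_{i,e}$ be a non-empty list of functions $\Omega\to[-1,1]$, with total length $N$. For $0<\delta\le1/2$ put*

$$\phi^\pm_{i,e}(g)=\min_{G\in\mathcal G_{i,e}}\langle g,\,G\pm\delta|G|\rangle .$$

*Let $\xi_1,\dots,\xi_n$ be independent fair bits. With probability at least $1-\beta$, all admissible $g$ satisfy*

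$$\sum_i\big[\phi^-_{i,\xi_i}(g)-\phi^+_{i,1-\xi_i}(g)\big]\ \le\ K\,\frac{\ln(2/\delta)}{\delta}\Big(D\ln N+\ln\frac1\beta\Big).$$

**Proof** Apply Lemma 1 to the positive and negative parts of all the functions. The alphabet has $A\le4N+1$ letters. Let $\ell=\lceil\log_2(5/\delta)\rceil$.

*One function.* Fix $G$. Write $h=\langle g,G\rangle$ and $u=\langle g,|G|\rangle$, and define $h_j,u_j$ in the same way from $g_j$. Lemma 1 gives

$$|\sqrt{u_j}-\sqrt u|\le\epsilon_j,\qquad|h_j-h|\le\epsilon_j(\sqrt u+\sqrt{u_j}).$$

Let $\tau$ be the first $j\geq 1$ with $\sqrt{u_j}\ge4\epsilon_j$. Then $\tau\ge2$, and $u\le25\epsilon_j^2$ for all $j<\tau$. If $u=0$, then $\tau=\infty$. Otherwise $3\epsilon_\tau\le\sqrt u\le10\epsilon_\tau$, and $|h_j-h|\le21\epsilon_j\epsilon_\tau$ for $j\ge\tau$.

Define the estimate $\hat h_j=0$ for $j<\tau$. For $j\ge\tau$, let $k=\min\{j,\tau+\ell\}$ and $\hat h_j=h_k+21\epsilon_k\epsilon_\tau$. The word $w_j$ determines $\hat h_0,\dots,\hat h_j$, and

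$$h\le\hat h_j\le h+42\epsilon_k\epsilon_\tau\qquad(j\ge\tau).\tag{3}$$

The final value $\hat h_\infty$ lies in $[h,h+\delta u]$. The estimate changes only for $\tau\le j\le\tau+\ell$, and then by at most $142\epsilon_j\epsilon_\tau\le142\cdot2^\ell\epsilon_j^2$.

*One list.* Let $\psi_j$ be the minimum of $\hat h_j$ over the list, and let $\Delta_j=\psi_j-\psi_{j-1}$. Then $\psi_0=0$ and

$$|\Delta_j|\le142\cdot2^\ell\epsilon_j^2.\tag{4}$$

From now on, let $h,u,\tau$ belong to a function in the list with the smallest mean under $g$. Every estimate at scale $j$ is either at least $h$ by (3), or it is zero and belongs to a function of mean at most $25\epsilon_j^2$. Therefore $\psi_j\ge\min\{h,0\}$ and $\psi_j\ge h-25\epsilon_j^2$. There are three ranges of $j$.

- For $j<\tau$ we have $\min\{h,0\}\le\psi_j\le0$. So $|\Delta_j|\le u$ and $|\psi_j-h|\le u$.
- For $\tau\le j\le\tau+\ell$ we have $|\psi_j-h|\le42\epsilon_j\epsilon_\tau$. So $|\Delta_j|\le142\epsilon_j\epsilon_\tau$.
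- For $j>\tau+\ell$, (4) gives $|\Delta_j|\le142\epsilon_j\epsilon_\tau2^{-(j-\tau-\ell)}$.

If $u=0$, all $\Delta_j$ vanish. Otherwise $9\epsilon_\tau^2\le u\le100\epsilon_\tau^2$. In both cases $\sum_j\Delta_j^2/\epsilon_j^2\le K\ell u$.

Put $\lambda_j=\delta/(K_0\ell\epsilon_j^2)$. For a large absolute constant $K_0$ we get $\lambda_j|\Delta_j|\le1/9$ and $9\sum_j\lambda_j\Delta_j^2\le\delta u$. Since $\phi^-\le h-\delta u$ and $h\le\psi_\infty\le\phi^+$,

$$\phi^-\le\sum_j(\Delta_j-9\lambda_j\Delta_j^2),\qquad\phi^+\ge\sum_j\Delta_j .$$

*All lists.* The sum in the lemma is therefore at most $\sum_jZ_j$, where

$$Z_j=\sum_i\big[\Delta_j^{i,\xi_i}-\Delta_j^{i,1-\xi_i}-9\lambda_j(\Delta_j^{i,\xi_i})^2\big]$$

depends on $g$ only through $w_j$. For $|y|,|y'|\le1/9$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives

$$e^{y-y'-9y^2}+e^{y'-y-9y'^2}\le2-9(y^2+y'^2)+(2|y|+|y'|)^2+(|y|+2|y'|)^2\le2.$$

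So $Ee^{\lambda_jZ_j}\le1$ for each fixed word. The probability that $\lambda_jZ_j>|w_j|\ln A+j+\ln(1/\beta)$ is thus at most $A^{-|w_j|}e^{-j}\beta$. By Kraft's inequality, these probabilities sum to at most $\beta$ over all words and all $j$. Outside these events, the third claim of Lemma 1 gives

$$\sum_jZ_j\le\frac{K_0\ell}{\delta}\big(22D\ln A+1+\ln(1/\beta)\big).\qquad∎$$

### 4.2. From Local Rules to All Labelings

Consider labelings $\sigma\in\{0,\dots,q\}^n$ with $q\geq1$. A vertex is *active* if its label is not $0$, and $|\sigma|$ counts the active vertices. Let

$$F(\sigma)=\sum_ib_i(x_i,\sigma_i)+\sum_{i\ne j}c_{ij}(x_i,\sigma_i;x_j,\sigma_j).$$

We require that every term vanishes when one of its labels is $0$. The pair terms are symmetric in the two vertices and lie in $[-1,1]$. The other terms satisfy $b_i\ge-b_0$ for some $b_0\in[0,n]$.

For a term $t$ write $t^{[\theta]}=t+\theta|t|$. Let $F^{[\theta]}$ be the sum in which every term is modified in this way. For a local rule $s$, let $F(s)$ be the value of the labeling $(s_i(x_i))_i$.

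**Theorem 1** *Let $0<\delta\le1/2$ and $\zeta\ge0$. Suppose that $E\,F^{[-\delta]}(s)\ge-\zeta$ for every local rule $s$. Then with probability at least $1-\beta$, every labeling satisfies*

$$F^{[\delta]}(\sigma)\ge-\zeta-\rho\,(|\sigma|+b_0),\qquad\text{where }\ \rho=K\,\frac{\ln(2/\delta)}\delta\Big(\ln^2(nq)+\ln\frac1\beta\Big).$$

*If $\zeta=0$, one can take $b_0=0$.*

**Proof** If $\zeta=0$, the rules that activate a single object show that all $b_i\ge0$. This proves the last sentence. The labeling $\sigma=0$ is trivial, so let $|\sigma|\ge1$.

*Constructing a local rule.* A *state* is a triple $z=(i,x,a)$ with $x\in X_i$ and $a\ne0$. Regard $b$ and $c$ as functions of states, with $c=0$ on two states of the same vertex. Extend all such functions linearly to measures on states.

Identify $\sigma$ with the unit masses on its states $(i,x_i,\sigma_i)$. Identify a local rule $s$ with the measure $f$ that puts mass $P(x_i=x)$ on each of its states $(i,x,s_i(x))$, and let $|f|$ be the total mass. Then $E\,F^{[-\delta]}(s)=b^{[-\delta]}(f)+c^{[-\delta]}(f,f)$.

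Given the objects and $\sigma$, choose $s$ to minimize

$$b^{[-\delta]}(f)+\tfrac12c^{[-\delta]}(f,f)+c(f,\sigma).\tag{5}$$

Below, $E\,F^{[-\delta]}(s)$ is the expected value of this rule on fresh objects. Define

$$H^-(z)=b^{[-\delta]}(z)+c^{[-\delta]}(z,f)+c(z,\sigma),\qquad H^+(z)=b^{[\delta]}(z)+c(z,f)+c^{[\delta]}(z,\sigma),$$

and $H^\pm(i,x,0)=0$. Changing $s_i(x)$ changes (5) by $P(x_i=x)$ times the change in $H^-(i,x,\cdot)$. So $s_i(x)$ minimizes $H^-(i,x,\cdot)$.

The mixed terms cancel in $H^-(f)-H^+(\sigma)$. With an independent copy $x'$ of the objects, we obtain

$$E\,F^{[-\delta]}(s)-F^{[\delta]}(\sigma)=H^-(f)-H^+(\sigma)\le E_{x'}\Gamma,\tag{6}$$

where $\Gamma=\sum_i\big[\min_aH^-(i,x_i',a)-\min_aH^+(i,x_i,a)\big]$.

*Bounding $\Gamma$ for all pairs $(s,\sigma)$.* Draw two independent samples $x^0,x^1$ and fair bits $\xi_i$. Set $x'_i=x_i^{\xi_i}$ and $x_i=x_i^{1-\xi_i}$, and condition on $x^0,x^1$. Fix an integer $t\le3n$, and consider the pairs with $\lceil|f|+|\sigma|+b_0\rceil=t$.

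A state with $b(z)>t$ has $H^+(z)>0$. Deleting these states from the minima can therefore only increase $\Gamma$. The remaining states have $|b(z)|\le t$.

Let $\Omega$ consist of two copies of the set of states and two extra points $*$ and $\circ$. Let $g$ equal $f/(2t)$ on the first copy, $\sigma/(2t)$ on the second copy, and $1/2$ at $*$, with the remaining mass at $\circ$. For each remaining state $z$ define

$$G_z=\tfrac12c^{[-\delta/2]}(z,\cdot)\text{ on the first copy},\quad G_z=\tfrac12c^{[\delta/2]}(z,\cdot)\text{ on the second},\quad G_z(*)=\frac{b(z)}{2t},\quad G_z(\circ)=0.$$

These functions take values in $[-1,1]$. Since $|c^{[\pm\delta/2]}|\le2|c|$,

$$H^-(z)\le4t\,\langle g,G_z-\tfrac\delta4|G_z|\rangle,\qquad H^+(z)\ge4t\,\langle g,G_z+\tfrac\delta4|G_z|\rangle.$$

Let $\mathcal G_{i,e}$ contain the zero function and the functions $G_{(i,x_i^e,a)}$.

Let $g_0$ give mass $1/4$ to each of the four parts of $\Omega$. On the first copy it is proportional to $P(x_i=x)$. On the second it is uniform over the states $(i,x_i^e,a)$. Neither $g_0$ nor the lists depend on the bits. Moreover $g\le4nq\,g_0$, so $g$ is admissible with $D=\ln(4nq)$.

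Apply Lemma 2 with $\delta/4$ and failure probability $\beta/(9n^3)$, and call the resulting bound $B\ge1$. It has the same order as $\rho$. Except with probability $\beta/(3n^2)$, we have $\Gamma\le4tB$ for all $t$ and all pairs. Always $\Gamma\le3n^2$, because $\min_aH^-\le0$ and $H^+\ge-3n$. Hence $\max_{s,\sigma}(\Gamma-4tB)_+$ has mean at most $\beta$. By Markov's inequality, its mean over $x'$ is at most $1$ with probability at least $1-\beta$.

On this event, (6) gives for every $\sigma\ne0$ a local rule with

$$E\,F^{[-\delta]}(s)-F^{[\delta]}(\sigma)\le4B|f|+9B(|\sigma|+b_0).\tag{7}$$

*Removing $|f|$.* The proof of (7) used no upper bound on $b$. We may therefore apply it with $b(z)+8B$ in place of $b(z)$ for every state. This raises $E\,F^{[-\delta]}(s)$ by at least $4B|f|$, and it raises $F^{[\delta]}(\sigma)$ by at most $12B|\sigma|$. For the original $F$ we conclude that $F^{[\delta]}(\sigma)\ge-\zeta-21B(|\sigma|+b_0)$. ∎

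### 4.3. Error Bound for Finite Samples

For a sufficiently large absolute constant $C$, define the *resolution*

$$R=C\left[\frac{p^2}{\mu^2}\,\ln\frac{2p}{\mu}\,\Big(\ln^2n+\ln\frac1\beta\Big)+\frac p{\mu^2}\ln\frac n\beta\right].\tag{8}$$

The first term accounts for the random objects. The second accounts for the noise that remains once the objects are fixed.

**Theorem 2** *Consider a random object model with margin $\mu$ and slack $\eta$. With probability at least $1-\beta$, every partition $S$ with $cost(S)\le cost(S^*)$, and in particular $\hat S$, satisfies*

$$Err(S,S^*)\le\frac{4\eta}\mu+\frac Rn .$$

*If $\eta=0$, it also satisfies $d(S,S^*)\le R\,n_R(S)$. Here $n_R(S)$ counts the vertices whose true cluster has at most $R$ vertices and is not a cluster of $S$. In particular, if $\eta=0$ and all true clusters have more than $R$ vertices, then $\hat S=S^*$.*

**Proof** Let $\gamma=\mu/p$, $\delta=\gamma/1200$ and $q=2n$. A vertex with label $0$ stays in group $z_i(x_i)$, and a vertex with label $a\ne0$ moves to group $a$. Let $I_{ij}(a,a')$ indicate that the pair is misclustered under labels $a,a'$, so that $I_{ij}(0,0)=0$. We suppress the objects in the notation. Let $u_i(a)=\sum_{j\ne i}I_{ij}(a,0)$.

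*Encoding a partition.* Match a cluster $T$ of $S$ with a true cluster $T^*$ if $|T\cap T^*|>\frac12\max\{|T|,|T^*|\}$. Each cluster has at most one match. Name each matched cluster by the class of its match, and give the others distinct names above $n$. Set $\sigma_i=0$ if $S(i)$ is matched with $S^*(i)$. Otherwise let $\sigma_i$ be the name of $S(i)$.

This labeling induces $S$. With $d_i=|S(i)\triangle S^*(i)|$, every active vertex satisfies

$$d_i\ge\tfrac12\max\{|S(i)|,|S^*(i)|\},\qquad u_i(\sigma_i)\le|S^*(i)|+2|S(i)|\le6d_i.\tag{9}$$

Write $d=\sum_id_i=d(S,S^*)$.

*The objects.* Put $A_{ij}=M_{ij}(2Y^*_{ij}-1)/p\in[-1,1]$ and $v_{ij}=(A_{ij}-\gamma/2)I_{ij}$. Then $|v_{ij}|\le\frac32I_{ij}$. Let

$$r_i(a)=\sum_{j\ne i}v_{ij}(a,0),\qquad c_{ij}(a,a')=v_{ij}(a,a')-v_{ij}(a,0)-v_{ij}(0,a').$$

We have $|c_{ij}|\le3$, and for every labeling

$$\sum v_{ij}=2\sum r_i+\sum c_{ij},\qquad\sum|c_{ij}|\le\tfrac32\sum I_{ij}+3\sum u_i.\tag{10}$$

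Let $\bar r_i$ and $\bar u_i$ be the conditional means of $r_i$ and $u_i$ given $x_i$. Set $b_i=2\bar r_i+7\delta\bar u_i$, so that $|b_i|\le4\bar u_i\le4n$. Form $F$ from these $b_i$ and $c_{ij}$. For a local rule, (10) and then (1) and (2) give

$$E\,F^{[-\delta]}(s)\ \ge\ E\sum v_{ij}-\tfrac32\delta\,E\sum I_{ij}\ \ge\ E\sum(A_{ij}-\gamma)I_{ij}\ \ge\ -\eta\,n(n-1)/p.$$

Apply Theorem 1 to $F/4$, with $b_0=n$ in general and $b_0=0$ if $\eta=0$. With probability at least $1-\beta/3$, all labelings satisfy

$$F^{[\delta]}(\sigma)\ge-\eta\,n(n-1)/p-4\rho(|\sigma|+b_0).\tag{11}$$

Given $x_i$, both $r_i(a)$ and $u_i(a)$ are sums of independent bounded terms with total variance at most $\frac94\bar u_i(a)$. Let $\Lambda=K\delta^{-1}\ln(n/\beta)$. By Bernstein's inequality, with probability at least $1-\beta/3$ we have $\bar r_i\le r_i+\delta\bar u_i+\Lambda$ and $\bar u_i\le2u_i+\Lambda$ for all $i$ and $a$. Then $b_i^{[\delta]}\le2r_i+26\delta u_i+3\Lambda$. For the labeling that encodes $S$, (9) and (10) yield

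$$F^{[\delta]}(\sigma)\le\sum v_{ij}+176\,\delta d+3\Lambda|\sigma|\le\sum A_{ij}I_{ij}-\frac{\gamma d}3+3\Lambda|\sigma|.\tag{12}$$

*The remaining noise.* Condition on the objects, and let $N(\sigma)=\sum(W_{ij}-M_{ij})(2Y^*_{ij}-1)I_{ij}$. This is twice a sum of $d/2$ independent centered terms, each bounded by $2$ and with variance at most $p$. For $\lambda=\gamma/24$ we get $Ee^{-\lambda N}\le e^{2\lambda^2pd}=e^{\lambda\mu d/12}$.

At most $(2n^2)^t$ labelings have $t$ active vertices. So with probability at least $1-\beta/3$, all labelings satisfy

$$N(\sigma)\ge-\frac{\mu d}{12}-\frac{24}\gamma|\sigma|\ln\frac{8n^2}\beta.\tag{13}$$

*Conclusion.* By (1), $cost(S)\le cost(S^*)$ means that $p\sum A_{ij}I_{ij}+N(\sigma)\le0$. Combining this with (11), (12) and (13) gives

$$d\le\frac{4\eta}\mu n(n-1)+\frac R4(|\sigma|+b_0).$$

The first claim follows from $|\sigma|+b_0\le2n$.

If $\eta=0$, then $d\le R|\sigma|/4$. By (9), an active vertex in a true cluster larger than $R$ has $d_i>R/2$. All other active vertices are counted by $n_R(S)$. Hence $|\sigma|\le n_R(S)+2d/R$, which gives $d\le R\,n_R(S)$. ∎

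## 5. Asymptotic Behavior

For a fixed margin, Theorem 2 has one more logarithm than the bound for independent edges. This section shows that no method avoids it. An *estimator* is any map, possibly randomized, from $W$ to partitions.

Both constructions draw the objects from one population and use deterministic weights $W(x,x')$. For randomized labelings $f,f'$ of the population, draw $x$ and $x'$ independently and label them by $f$ and $f'$. Let $I$ indicate that this pair is misclustered. Put $d(f,f')=E\,I$ and $ex(f,f')=E[W(x,x')(2Y^*-1)I]$. Both are bilinear.

**Lemma 3** *Suppose that $ex(f,f)\ge2\mu\,d(f,f)$ for every randomized labeling $f$, that every class has probability at least $\pi$, and that $n\mu\pi\ge2$. Then the model on $n$ vertices has margin $\mu$ with zero slack.*

**Proof** Given a local rule, let $f$ be the average of $s_1,\dots,s_n$. Since $ex\le d$,

$$\sum_{i\ne j}(ex-\mu d)(s_i,s_j)\ge\mu n^2d(f,f)-\sum_id(s_i,s_i).$$

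Label $x$ and $x'$ by $s_i$. Draw $x''$ from the class of $x$ and label it by $f$. If $(x,x')$ is misclustered, then so is $(x,x'')$ or $(x'',x')$. Hence $d(s_i,s_i)\le(1/\pi+1)\,d(s_i,f)$. The subtracted sum is therefore at most $(2n/\pi)\,d(f,f)\le\mu n^2d(f,f)$. ∎

It suffices to treat $p=1$. Setting each weight to zero independently with probability $1-p$ multiplies the margin by $p$, and an estimator can simulate this step itself.

Let $V=\mathbb F_2^{2m}$ carry a non-degenerate alternating form $\omega$, and let $Q=2^m$. Two vectors are *orthogonal* if $\omega(y,y')=0$. A *Lagrangian* is a subspace $L$ with $L=L^\perp$, so it has $Q$ elements. We use three standard facts.

- There are $\prod_{i=1}^m(2^i+1)\ge2^{m^2/2}$ Lagrangians.
- By Witt's theorem, $r$ given independent and pairwise orthogonal vectors lie in a uniform Lagrangian with probability $\prod_{i=0}^{r-1}2^i/(Q+2^i)$.
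- The symmetric matrix $\chi(y,y')=(-1)^{\omega(y,y')}$ satisfies $\chi^2=Q^2\,\mathrm{Id}$.

Random samples of related orthogonality graphs were used in Ramsey theory by Conlon and Ferber (2021). We use them because a Lagrangian is a clique that takes order $m^2$ bits to describe, while $m$ will be of order $\ln n$.

### 5.1. Can Any Method Achieve a Smaller Error?

We first show that large near-cliques are close to subspaces. The middle step is Freiman's argument for sets of doubling below $3/2$.

**Lemma 4** *Let $T\subseteq V$ have $t\ge0.95Q$ elements and at most $10^{-4}t^2$ non-orthogonal ordered pairs. Then some $m$-dimensional subspace contains at least $0.99t$ elements of $T$.*

**Proof** Let $\kappa(y)$ be the fraction of $T$ that is not orthogonal to $y$. Then $\kappa(y+y')\le\kappa(y)+\kappa(y')$ and $\sum_y(1-2\kappa(y))^2=Q^2/t$.

Put $A_0=\{y:\kappa(y)\le0.01\}$ and $A=A_0+A_0\supseteq A_0$. Markov's inequality gives $|A_0\cap T|\ge0.99t\ge0.94Q$. Also $|A|\le Q^2/(0.96^2t)\le1.15Q<\frac32|A_0|$.

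Let $z=y+y'$ with $y,y'\in A_0$. The sets $A_0+y$ and $A_0+y'$ lie in $A$, so $|A_0\cap(A_0+z)|>|A_0|/2$. For $z,z'\in A$, the sets $A_0+z$ and $A_0+z'$ therefore meet, and $z+z'\in A$. So $A$ is a subspace. Its size is a power of two between $0.94Q$ and $1.15Q$, and hence equals $Q$. ∎

Let $k=2^{-14}Q$, and draw independent uniform Lagrangians $L_1,\dots,L_k$. Let $B_a$ be the set of points of $L_a$ that lie in no other $L_b$. Call $a$ *good* if $|B_a|\ge0.99Q$. The population is uniform on the union $U$ of the good sets $B_a$, and these sets are its classes. Orthogonal pairs receive weight $w=2\cdot10^{-5}$, and all other pairs receive weight $-1$.

**Lemma 5** *For large $m$, the following holds with probability at least $1/2$. At least $k/2$ indices are good, and every randomized labeling satisfies $ex(f,f)\ge\nu\,d(f,f)$ with $\nu=w/100$.*

**Proof** We have $E|L_a\setminus B_a|\le k+1$. Two applications of Markov's inequality show that at least $k/2$ indices are good with probability at least $0.9$.

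*No rival subspace.* We claim that with probability $1-o(1)$, every $m$-dimensional subspace $A$ other than the $L_a$ contains fewer than $0.9Q$ points of $\bigcup_aL_a$.

For $a\ne b$, the expected number of independent $4$-tuples in $L_a\cap L_b$ is at most $64$. So $\dim(L_a\cap L_b)>0.6m$ has probability $O(Q^{-2.4})$, and with probability $1-o(1)$ this happens for no pair. Then at most one $L_a$ meets $A$ in dimension above $0.8m$, and it contributes at most $Q/2$ points.

For fixed $A$, count the non-zero points of $L_a\cap A$ if its dimension is at most $0.8m$, and count zero otherwise. These $k$ counts are independent, are bounded by $Q^{0.8}$, and have mean at most $1$. By Chernoff's bound, their sum exceeds $Q/4$ with probability at most $e^{-Q^{0.2}/5}$. There are at most $2^{2m^2}$ subspaces $A$, which proves the claim.

*The margin.* Round $f$ by drawing one label independently for each point of $U$. This preserves the expected contribution of the pairs $x\ne x'$ to $ex-\nu d$. It replaces the non-negative contribution of the pairs $x=x'$ by zero. So it suffices to treat partitions of $U$.

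For a cluster $T$, let $t=|T|$ and $t_a=|T\cap B_a|$. The quantity $|U|^2(ex-\nu d)$ is the sum over all clusters of

$$\Phi(T)=(w-\nu)\sum_at_a(|B_a|-t_a)-\sum_{x,x'\in T\text{ in different classes}}(W(x,x')+\nu).$$

We check that $\Phi(T)\ge0$ in three cases.

If $t\le0.95Q$, each point of $T\cap B_a$ contributes at least

$$(w-\nu)(0.99Q-t_a)-(w+\nu)(t-t_a)\ge0.04(w-\nu)Q-2\nu Q\ge0.$$

If $T$ has more than $10^{-4}t^2$ non-orthogonal pairs, then $\Phi(T)\ge10^{-4}t^2-2wt^2\ge0$.

Otherwise Lemma 4 and the claim give an index $a$ with $t_a\ge0.99t\ge0.94Q$. Each of the $r=t-t_a$ other points lies outside $L_a^\perp$. It is therefore non-orthogonal to $Q/2$ points of $L_a$, of which at least $0.44Q$ belong to $T$. At most $2rt\le3rQ$ ordered pairs join different classes. Hence $\Phi(T)\ge0.88\,rQ-6w\,rQ\ge0$. ∎

**Theorem 3** *There is a constant $c>0$ with the following property. For all large $n$, all $p\in(0,1]$ and every estimator $\tilde S$, there is a random object model with margin $10^{-7}p$ and zero slack in which, with probability at least $0.9$, all true clusters have at least $c\ln^2n$ vertices and*

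$$Err(\tilde S,S^*)\ge\frac{c\ln^2n}n.$$

**Proof** Let $m$ be the smallest integer with $n\le2^{-8}m^2k$, where $k=2^{m-14}$. Then $m$ has order $\ln n$, and $\bar n=n/k$ has order $m^2$. Draw $L_1,\dots,L_k$ conditioned on the event of Lemma 5. Every class has probability at least $0.99/k$, so Lemma 3 gives the margin.

With probability $1-o(1)$, the sample has two properties. First, every class has at least $\bar n/2$ vertices. Second, the objects of any two thirds of the vertices of class $a$ span $L_a$. Indeed, a hyperplane of $L_a$ has probability below $0.51$ within the class. Each of the $2^{O(m)}$ bad events thus has probability $e^{-\Omega(m^2)}$.

Say that a true cluster $S_a^*$ is *found* if some cluster $T_a$ of $\tilde S$ has $|T_a\triangle S_a^*|\le|S^*_a|/3$. Different found clusters have different $T_a$. By (1), a cluster that is not found adds at least $\bar n^2/12$ to $d(\tilde S,S^*)$. So if $d(\tilde S,S^*)<k\bar n^2/48$, at least $k/4$ clusters are found.

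Taking $J=\bigcup_a(T_a\cap S^*_a)$, we then obtain the following event $\mathcal E$. There are a vertex set $J$ and $k/4$ indices $a$, each with a cluster $T_a$ of $\tilde S$, such that the objects in $J\cap T_a$ span $L_a$.

Suppose for a moment that the Lagrangians are unconditioned, and that the objects are uniform on $V$ and independent of them. The weights depend only on the objects, so $\tilde S$ is also independent of the Lagrangians. A union bound over $J$ and the assignments of clusters to indices shows that $\mathcal E$ has probability at most $2^n(n+1)^k2^{-m^2k/8}$.

Since $|U|\ge2^{-16}Q^2$, the actual joint law has density at most $2\cdot2^{16n}$ with respect to this one. Therefore

$$P(\mathcal E)\le2\cdot2^{17n}(n+1)^k\,2^{-m^2k/8}=o(1).$$

With probability $1-o(1)$ we thus have $d(\tilde S,S^*)\ge n\bar n/48$ together with the bound on the cluster sizes. Some fixed choice of the Lagrangians attains this probability. ∎

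For $p=1$, zero slack and any fixed margin $\mu\le10^{-7}$, Theorems 2 and 3 show that the minimax error rate is $\Theta(\ln^2n/n)$. Correlation clustering attains it without knowing the margin or the number of clusters.

### 5.2. How does the Critical Cluster Size Scale with Margin and Sparsity?

For independent edges, exact recovery already requires clusters of size of order $p\ln n/\mu^2$ (Chen & Xu, 2016). This is the second term of (8). The next theorem shows that the first term is also necessary, apart from the factor $\ln(2p/\mu)$.

**Theorem 4** *There is a constant $c>0$ with the following property. Let $n$ be large and $n^{-1/4}\le\mu/p\le10^{-4}$. For every estimator $\tilde S$, there is a random object model with margin $\mu$ and zero slack in which, with probability at least $1/2$, all true clusters have at least $c\,(p/\mu)^2\ln^2n$ vertices and yet $\tilde S\ne S^*$.*

**Proof** Take $p=1$ and $\theta=5120\mu<1$. Let $m$ be the smallest integer with $n\theta^2\le m^2Q/10$. Then $m$ has order $\ln n$, $n/Q$ has order $m^2/\theta^2$, and $\theta Q\ge32$.

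*The population.* Fix a Lagrangian $L$ and put $\lambda=1+\theta$. We specify unnormalized masses, which total $2Q+\theta$. For each *tag* $\tau\in\{1,\dots,Q\}$ there is an *anchor* of mass $1$. Each position $y\in V$ carries mass $\lambda/Q$ if $y\in L$, and $1/Q$ otherwise. For $y\ne0$ this mass is divided equally among the *free points* $(y,\tau)$. Position $0$ is a single free point with a tag of its own.

The free points with position in $L$ form one class, of mass $\lambda$. For each $\tau$, the anchor and the remaining free points with tag $\tau$ form a class. The free part of this class has mass $t_0=1-1/Q$.

Put $w=1/20$, $\pi_0=w(1+\theta/2)/2$ and $\pi_L=w\lambda/2$. Define $a\le w$ by $2a=wt_0+(\pi_0+\pi_L)/2$. An anchor has weight $1$ with itself, weight $a$ with the free points of its tag, and weight $-1$ with everything else. Two free points have weight $w(\chi(y,y')-1/2)$. The weights do not depend on $L$.

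*Prices.* A randomized labeling splits the population into measures $T$, one for each label. Let $val(T)=\iint W\,dT\,dT$. Let $dist(T)$ be the integral over $x\in T$ of the mass of the class of $x$ outside $T$, plus the mass of $T$ outside that class.

Give free points the price $\pi_L$ per unit mass if their position is in $L$, and $\pi_0$ otherwise. Give anchors the price $\pi_A=1+2at_0-wt_0^2/2-\pi_0t_0\ge1$. Each true class then has price equal to its value, where we use that $\chi$ sums to zero over $(V\setminus L)^2$. So $ex\ge2\mu d$ follows once we show that, with $\nu=2\mu=w\theta/128$,

$$gap(T)=price(T)-val(T)-\nu\,dist(T)\ge0\quad\text{for all }T.$$

Let $\varphi(y)$ be the mass of $T$ at position $y$, and let $t=\sum_y\varphi(y)$.

*Case 1: $T$ has no anchor mass.* Let $t_L$ be its mass on $L$, and put $t'=t-t_L$ and $X=t'+\lambda t_L$. We have $\varphi^\top\chi\varphi\le t^2$ and $\varphi^\top\chi\varphi\le Q\|\varphi\|_2^2\le X$. Hence

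$$price(T)-val(T)\ge w\big(\theta t'/4+|t^2-X|/2\big).$$

Put $P_1=t_L(\lambda-t_L)\le1$ and $P_2=t^2-t_L^2$. Then $dist(T)\le P_1+P_2+2t'$ and $t^2-X=P_2-P_1-t'$. If $t'\le1$, then $P_2\le5t'$. Otherwise $P_1\le t'$. In both cases $dist(T)\le12t'+|t^2-X|$, so $gap(T)\ge0$.

*Case 2: $T$ uses a single tag $\tau\le Q$.* Let $\alpha\le1$ be its anchor mass. Let $\varphi^*=\mathbf 1_{V\setminus L}/Q^2$ and $r=\|\varphi-\varphi^*\|_1$. Both $t$ and $r$ are at most $2$.

We have $\chi\varphi^*=\mathbf 1_{\{0\}}-\mathbf 1_L/Q$, $\varphi(0)=0$ and $\varphi\le2/Q^2$. Therefore $\varphi^\top\chi\varphi\le Q\|\varphi-\varphi^*\|_2^2\le2r/Q$. Also $\varphi^\top\chi\varphi\le Q\|\varphi\|_2^2\le2t/Q$.

Let $P\ge\pi_0t$ be the price of the free part of $T$. The tangent at $t_0$ of the concave function $2at-wt^2/2$ gives

$$2at-wt^2/2\le\pi_A-1+P-w\theta r/8.$$

Now $val(T)\le\alpha^2+\alpha(2at-wt^2/2)+(2w/Q)\min\{r,t\}$. Using $\theta Q\ge32$ and $\min\{r,t\}\le\alpha r+(1-\alpha)t$, we get

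$$price(T)-val(T)\ge\frac{w\theta}{16}\big[\alpha(1-\alpha)+(1-\alpha)t+\alpha r\big].$$

Also $dist(T)\le(\alpha+t)(1-\alpha+r)+5\min\{r,t\}$, which is at most $8$ times the bracket. So $gap(T)\ge0$.

*Case 3: general $T$.* Suppose that some anchor has mass at least $1/2$ in $T$. Split off everything with its tag, and let $M$ be the mass that remains. The split raises the total value by at least $(1-2w)M$ and lowers the total distance by at most $6M$. It therefore does not raise the total gap, and Case 2 covers the part split off.

After repeating this step, all anchors have mass below $1/2$. Let $\alpha$ be their total mass. Let $Z$ be the mass of the pairs that involve an anchor and have different tags. The anchors add at least $\alpha$ to the price, at most $(1/2+4w)\alpha-Z$ to the value, and at most $6\alpha+Z$ to the distance. Removing them does not raise the gap, and Case 1 applies.

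Every class has probability at least $1/(3Q)$, so Lemma 3 now gives margin $\mu$ with zero slack.

*Recovery fails.* Draw $L$ uniformly. With probability $1-o(1)$, all true clusters have at least $n/(6Q)$ vertices, and the positions in the class of $L$ span $L$. In that case $\tilde S=S^*$ implies that $L$ is among the at most $n$ subspaces spanned by the clusters of $\tilde S$.

The law of one object has chi-square divergence at most $\theta^2/(2Q)$ from the law with equal masses at all positions, which does not depend on $L$. So the mutual information between $L$ and the objects is at most $n\theta^2/(2Q)\le m^2/20$. By Fano's inequality, a list of $n$ subspaces computed from the objects contains $L$ with probability at most

$$\frac{m^2/20+\ln2}{\ln(2^{m^2/2}/n)}\le\frac14 .$$

Some fixed $L$ therefore satisfies the theorem. ∎

For a small fixed ratio $\mu/p$, the resolution has order $\ln^2n+(\ln n)/p$, and both terms are necessary. Dependence thus determines the critical cluster size in dense graphs. Once $p\le1/\ln n$, it costs only a constant factor.

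## 6. Is a Cluster Significant?

A test that assumes independent edges can mistake the quirks of a few objects for structure. Theorem 2 permits a much broader null hypothesis. It states that the data follows some random object model in which no local rule collects positive weight on average:

$$E\sum_{i\ne j}W_{ij}Y_{ij}(S_s)\le0\quad\text{for all }s.$$

**Corollary 1** *Fix $\mu\in(0,1]$, and let $R$ be the resolution (8) for $p=1$ and margin $\mu/2$. Under the null hypothesis, with probability at least $1-\beta$, every set of more than $R+1$ vertices has average edge weight below $\mu$.*

**Proof** Use the weights $(W_{ij}-\mu)/2$, and let $S^*$ consist of singletons. By the null hypothesis, this model has margin $\mu/2$ with zero slack. Suppose that $T$ has average weight at least $\mu$. Then the partition into $T$ and singletons costs no more than $S^*$. Theorem 2 gives $|T|(|T|-1)\le R|T|$. ∎

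A single cluster with more than $R+1$ vertices and average weight at least $\mu$ therefore rejects the null hypothesis at level $\beta$. This holds however the cluster was selected from the data.

## 7. Conclusions and Future Work

We analysed correlation clustering when the edge weights depend on each other through random objects. Under a margin condition on the population, the error bound for independent edges survives with one additional factor of $\ln n$, and clusters of size $C\ln^2n$ are recovered exactly. Matching lower bounds show that no estimator avoids this factor.

Three questions remain. The bounds on the critical cluster size differ by the factor $\ln(2p/\mu)$, and the lower bound on the error rate is proved only for a fixed ratio $\mu/p$. The constants are far from optimal and would have to be reduced before the test is used in practice. Finally, the results are statistical. They cover any algorithm whose output costs no more than the true partition, but they do not say which error rates are attainable in polynomial time.
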